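\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Maximum entropy joint mixes and negative association}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A joint mix is a random vector with a constant sum. It can be negatively associated only if the sum of its variances is at least twice the largest one. We prove that this condition is sufficient up to a constant factor when the marginals have positive log-Lipschitz densities on compact intervals. The factor depends only on a scale-free Lipschitz bound, and not on the dimension or the lengths of the intervals. Under this condition, the joint mix of maximum entropy is negatively associated. For count marginals with probabilities bounded below and no gaps in their supports, we prove that in high dimension the maximum entropy coupling with smallest sum in convex order is both $\Sigma$-countermonotonic and negatively associated.
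\end{abstract}

\noindent\textbf{MSC2020 subject classification}: Primary 60E15; secondary 60E05, 62H05.

\section{Introduction}

Negative dependence has been developed in two directions. The first looks for couplings of given marginals whose sum is as concentrated as possible. It leads to joint mixability and $\Sigma$-countermonotonicity, see \cite{PW} and \cite{WW}. The second looks for correlation inequalities, and its central notion is negative association \cite{JP}. Neither kind of property implies the other. A vector with both has an optimal total, while each of its subvectors is smaller in supermodular order than under independence \cite{CV}. It is therefore natural to ask which Fr\'echet classes contain such a vector.

The answer is known for two families of marginals. Cossette, Marceau, Mutti and Semeraro \cite{CMMS} show that in every Bernoulli Fr\'echet class the $\Sigma$-countermonotonic distribution of maximum entropy is strongly Rayleigh, and hence negatively associated. Koike, Lin and Wang \cite{KLW} show that a negatively associated joint mix with marginals $F_1,\dots,F_d$ can exist only if
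\begin{equation}\label{eq:KLW}
\sum_{i=1}^d\Var(F_i)\ \ge\ 2\max_i\Var(F_i),
\end{equation}
and that this condition is sufficient for Gaussian marginals. The first result rests on stable polynomials. The second rests on the fact that negative association of a Gaussian vector can be read from its covariances. Constructions are also known for particular marginals, such as identical uniform ones \cite{CM}. General existence results such as \cite{WW} and \cite{PWW} produce a constant sum, but they do not give negative association.

In this paper, we show that the maximum entropy construction of \cite{CMMS} works for a nonparametric class of marginals. We consider densities that are positive on a compact interval and whose logarithm is $L$-Lipschitz once the interval is rescaled to unit length. They may be different from each other, asymmetric and multimodal, and their scales are unrestricted.

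The main result is Theorem~\ref{thm:main}. If \eqref{eq:KLW} holds with a constant $K(L)$ in place of $2$, then the joint mix of maximum entropy exists and is negatively associated. In this class, \eqref{eq:KLW} is thus the criterion for existence up to the value of the constant. Example~\ref{ex:sharp} shows that the constant has to grow with $L$, even among marginals that admit a joint mix. Our value of $K(L)$ is very large, and we do not treat unbounded supports or densities that vanish.

The second result, Theorem~\ref{thm:count}, concerns count marginals supported on integer intervals, with all probabilities at least $1/L$. In every dimension above a threshold that depends on $L$, the maximum entropy coupling with smallest sum in convex order is $\Sigma$-countermonotonic and negatively associated.

The maximum entropy joint mix is the distribution of certain independent variables conditioned on their sum. If these variables were log-concave, negative association would follow from the theorems of Efron \cite{Efron} and of Joag-Dev and Proschan \cite{JP}. They are not log-concave even for uniform marginals (Remark~\ref{rem:convex}). We replace log-concavity with two arguments. For a set of coordinates in which no variance dominates, we prove Efron's monotonicity by showing that each added coordinate repairs part of its failure, and that the repairs add up like the harmonic series. For the remaining sets, where monotonicity can fail, we prove that Harris's inequality for a half-space survives the perturbation caused by the other coordinates. Efron's property beyond log-concavity was studied for pairs by Saumard and Wellner \cite{SW} and in an asymptotic form by Denuit and Robert \cite{DR}. We need an exact statement for all increasing functions of many variables at different scales.

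Sections~\ref{sec:ND} and~\ref{sec:END} collect the notions and tools that we use. Section~\ref{sec:main} contains the main results. In Section~\ref{sec:order}, we join the maximum entropy coupling to independence by a chain of negatively associated vectors in the supermodular order.

\section{Negative dependence}\label{sec:ND}

Throughout, increasing means coordinatewise nondecreasing, and $X_A=(X_i)_{i\in A}$.

\begin{definition}
A random vector $X=(X_1,\dots,X_d)$ is negatively associated (NA) if $\Cov(f(X_A),g(X_B))\le0$ for all disjoint $A,B\subseteq\{1,\dots,d\}$ and all bounded increasing $f,g$.
\end{definition}

By the usual approximation, it is enough to test smooth increasing functions, both here and in the stochastic order.

Let $\xi$ have independent components and let $\xi'$ be an independent copy. Write $\xi^{(i)}$ for $\xi$ with its $i$th component taken from $\xi'$, and $\xi^{[i]}$ for $\xi$ with its first $i$ components taken from $\xi'$. Telescoping and exchanging $\xi_i$ with $\xi_i'$ gives the standard identity
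\begin{equation}\label{eq:hybrid}
\Cov(f(\xi),g(\xi))=\frac12\sum_iE\big[(f(\xi)-f(\xi^{(i)}))(g(\xi^{[i-1]})-g(\xi^{[i]}))\big].
\end{equation}
If $f$ and $g$ are increasing, every integrand is nonnegative. This gives Harris's inequality $\Cov(f,g)\ge0$. It also shows that such a covariance changes by a factor of at most $4$ when the law of $\xi$ is replaced by a product measure with relative density in $[1/2,2]$.

\begin{theorem}[Efron \cite{Efron}]\label{thm:efron}
If $Y_1,\dots,Y_n$ are independent with log-concave densities, then their conditional distribution given $\sum_iY_i=s$ is stochastically increasing in $s$.
\end{theorem}

We use this theorem only for uniform variables.

\section{Extremal negative dependence}\label{sec:END}

We follow the terminology of \cite{PW}. Fix marginals $F_1,\dots,F_d$ and let $m$ be the sum of their means.

\begin{definition}
A vector $X$ with these marginals is a joint mix if $\sum_iX_i=m$ almost surely. It is $\Sigma_{cx}$-smallest if its sum is smaller in convex order than the sum of any other vector with these marginals. It is $\Sigma$-countermonotonic if $\sum_{i\in A}X_i$ and $\sum_{i\notin A}X_i$ are countermonotonic for every $A$.
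\end{definition}

A joint mix has the other two properties. So does an integer-valued vector whose sum lies in $\{\lfloor m\rfloor,\lfloor m\rfloor+1\}$. Indeed, this two-point law is the smallest integer law with mean $m$ in convex order, and two outcomes in which both partial sums strictly increase have totals at least two apart. When such a vector exists, all $\Sigma_{cx}$-smallest vectors have this same law of the sum.

For integer-valued vectors, entropy means Shannon entropy. For a joint mix with bounded continuous marginals, it means the differential entropy of $(X_1,\dots,X_{d-1})$, taken to be $-\infty$ if there is no density.

\begin{definition}\label{def:reg}
Let $L\ge1$. A density $u$ is $L$-regular with length $\ell$ if it is positive on a compact interval of length $\ell$, vanishes elsewhere, and satisfies $|\log u(x)-\log u(y)|\le L|x-y|/\ell$ on that interval.
\end{definition}

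Every positive Lipschitz density on a compact interval is $L$-regular for some $L$. An $L$-regular density satisfies $e^{-L}\le\ell u\le e^L$ on its support, so its variance lies between $e^{-L}\ell^2/12$ and $\ell^2/4$. We always translate the support to $[0,\ell]$. Regularity is preserved by scaling and by the reflection $y\mapsto\ell-y$.

\section{Main results}\label{sec:main}

The letters $c,C$ denote positive constants that depend only on $L$, and $a\asymp b$ means $cb\le a\le Cb$.

In Sections~\ref{sec:cond} and~\ref{sec:NA}, the variables $Y_1,\dots,Y_d$ are independent, and $Y_i$ has an $L$-regular density $u_i$ on $[0,\ell_i]$. For a nonempty set $B$ of indices, put
\[
S_B=\sum_{i\in B}Y_i,\quad m_B=E[S_B],\quad N_B=\sum_{i\in B}\ell_i,\quad v_B=\sum_{i\in B}\ell_i^2,\quad \ell_B=\max_{i\in B}\ell_i.
\]
Let $q_B$ be the density of $S_B$ and let $\lambda_B=\log q_B$. For $0<s<N_B$, we write $E_{B,s}$ for expectation with respect to the law of $Y_B$ given $S_B=s$. This law has density proportional to $\prod_{i\in B}u_i$ on a slice of the box.

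If $|B|\ge4$ and $f$ is smooth, integration by parts in four variables gives $E[f(Y_B)e^{\mathrm{i}tS_B}]=O(|t|^{-4})$. Hence $q_B(s)$ and $q_B(s)E_{B,s}f$, extended by zero, are $C^2$ on $\mathbb R$. This justifies the differentiations below.

\subsection{Conditioning on the sum}\label{sec:cond}

For $0<s<N_B$, let $\theta_B(s)$ be the unique $\theta$ for which the tilted densities, proportional to $u_i(y)e^{\theta y}$ for $i\in B$, have means adding up to $s$. Define
\[
\sigma_i(\theta)=(\ell_i^{-1}+|\theta|)^{-1},\qquad V_B(\theta)=\sum_{i\in B}\sigma_i(\theta)^2.
\]
Note that
\begin{equation}\label{eq:scales}
|\theta|\sigma_i(\theta)\le1,\qquad \sigma_i(\theta)/\sigma_j(\theta)\ge\ell_i/\ell_j\quad\text{if }\ell_i\le\ell_j.
\end{equation}
The first lemma is a local limit estimate. Its proof uses the classical tilting method, applied to high convolutions in \cite{OR}.

\begin{lemma}\label{lem:clt}
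Let $\theta=\theta_B(s)$ and $V=V_B(\theta)$. There is $M_0=M_0(L)\ge4$ such that the following hold.
\begin{enumerate}
\item[(a)] $|s-m_B|\le C|\theta|\sqrt{v_BV}$.
\item[(b)] If $V\ge M_0\max_{i\in B}\sigma_i(\theta)^2$, then $-\lambda_B''(s)\asymp1/V$ and $|\lambda_B'(s)+\theta|\le V^{-1/2}$.
\item[(c)] If $v_B\ge M_0\ell_B^2$, then $q_B(m_B)\ge c/\sqrt{v_B}$ and $\sup|q_B'|\le C/v_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma_i=\sigma_i(\theta)$. The $i$th tilted density is within a constant factor of a truncated exponential density. Therefore its variance is $\asymp\sigma_i^2$, its third absolute central moment is at most $C\sigma_i^3$, and it is at least $c/\sigma_i$ on an interval of length $\sigma_i$. Its supremum and its logarithmic derivative are bounded by $C/\sigma_i$, and hence so is its total variation.

The derivative of the tilted mean in $\theta$ is the tilted variance. Integrating gives $|s-m_B|\le C|\theta|\sum_i\ell_i\sigma_i$, and (a) follows from the Cauchy--Schwarz inequality.

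Let $\chi_i$ be the characteristic function of the $i$th tilted density. The lower bound on the density gives $1-|\chi_i(t)|^2\ge c\min(\sigma_i^2t^2,1)$. The variation bound gives $|\chi_i(t)|\le C/(\sigma_i|t|)$. Together they yield $|\chi_i(t)|^2\le(1+c\sigma_i^2t^2)^{-1}$.

Assume the hypothesis of (b). Let $\omega$ and $\chi$ be the density and characteristic function of the standardized tilted sum. Since $\sigma_i^2/V\le1/4$, concavity of the logarithm gives $|\chi(t)|\le(1+ct^2)^{-2}$. The Lyapunov ratio is at most $CM_0^{-1/2}$. By Fourier inversion and dominated convergence, $\omega,\omega',\omega''$ are uniformly as close as we wish to their standard normal counterparts when $M_0$ is large. Finally, $q_B(x)e^{\theta x}$ is proportional to $\omega((x-s)/\sqrt{V^*})$, where $V^*\asymp V$ is the tilted variance. This proves (b), and the case $\theta=0$ proves (c).
\end{proof}

The next lemma describes how an increase in the total is divided between one coordinate and the others. The identity is a differential form of Efron's quantile coupling; compare \cite{SW}. What matters for us are the bounds on the share $\alpha$. Put $b_j(y)=\min(y,\ell_j-y)$.

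\begin{lemma}\label{lem:step}
There is $M_1=M_1(L)\ge M_0$ with the following property. Let $j\notin B$, $B^+=B\cup\{j\}$ and $0<s<N_{B^+}$. Suppose that
\begin{equation}\label{eq:window}
V_B(\theta_B(r))\ge M_1\max_{i\in B^+}\sigma_i(\theta_B(r))^2\qquad\text{for all }r\in(s-\ell_j,s)\cap(0,N_B).
\end{equation}
Then there is a function $\alpha$ with values in $[0,1]$ such that, for all smooth $f$ and with $\Psi(y,r)=E_{B,r}f(y,Y_B)$,
\begin{equation}\label{eq:step}
\frac{d}{ds}E_{B^+,s}f=E_{B^+,s}\big[\alpha(Y_j)\,\partial_jf+(1-\alpha(Y_j))\,\partial_r\Psi(Y_j,S_B)\big].
\end{equation}
If moreover all lengths in $B^+$ lie in $[1/2,1]$, then $\alpha(Y_j)\ge c\,b_j(Y_j)/|B|$.
\end{lemma}

\begin{proof}
Rescale so that $\ell_j=1$. Given $S_{B^+}=s$, the variable $Y=Y_j$ has density
\[
\rho(y)=u_j(y)q_B(s-y)/q_{B^+}(s)\quad\text{on}\quad J=\{y\in(0,1):0<s-y<N_B\}.
\]
Probabilities in this proof are conditional on $S_{B^+}=s$. Let $\varphi(y)=\lambda_B'(s-y)$. By Lemma~\ref{lem:clt}(b), $1+|\varphi(y)|\asymp1+|\theta_B(s-y)|$ and
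\[
0<\varphi'\le\delta(1+|\varphi|)^2\quad\text{on }J,\qquad\delta=C/M_1.
\]
Thus $1/(1+|\varphi|)$ is $\delta$-Lipschitz. We take $\delta\le1/(2L+2)$. At an endpoint of $J$ that lies inside $(0,1)$, the function $q_B(s-y)$ vanishes, so $\varphi$ is unbounded there.

We have $\partial_s\rho=\rho\,(\varphi-E\varphi(Y))$ and $E\varphi(Y)=\lambda_{B^+}'(s)$. Define $\alpha$ on $J$ by
\begin{equation}\label{eq:alpha}
\alpha(y)\rho(y)=\partial_s\PP(Y>y)=\iint_{z<y<z'}\rho(z)\rho(z')\big(\varphi(z')-\varphi(z)\big)\,dz\,dz'\ \ge0.
\end{equation}

\emph{The upper bound.} Suppose first that $\varphi\ge L$ on $J$, so that $\lambda_{B^+}'(s)\ge L$. Fix $y\in J$ and $r=s-y$, and consider
\[
\PP(S_B<r)=\frac1{q_{B^+}(s)}\int_0^rq_B(x)u_j(s-x)\,dx .
\]
Since $u_j(z+h)\le e^{Lh}u_j(z)$ for $z,h>0$, its derivative in $s$, with $r$ fixed, is nonpositive. That derivative equals $(\alpha(y)-1)\rho(y)$, so $\alpha\le1$. The case $\varphi\le-L$ on $J$ follows by reflection.

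In the remaining case, $|\varphi|\le L$ at some point. Then $|\varphi|\le2L+1$ on $J$, so $J=(0,1)$, $\rho\ge c$ and $\varphi'\le C\delta$. By \eqref{eq:alpha}, $\alpha\le C\delta$, which is at most $1$ for $M_1$ large.

\emph{The identity.} Differentiate $E_{B^+,s}f=\int\rho(y)\Psi(y,s-y)\,dy$, use $\partial_s\rho=-(\alpha\rho)'$, and integrate by parts. The function $\alpha\rho$ tends to zero at both ends of $J$, and $\rho\,\partial_r\Psi$ is bounded because $q_B\Psi$ and $q_B$ are $C^1$. This gives \eqref{eq:step}.

\emph{The lower bound.} Let $k=|B|$. For comparable lengths, $V_B(\theta)\asymp k(1+|\theta|)^{-2}$, so $\varphi'\ge c(1+|\varphi|)^2/k$. Fix $y\in J$. By reflection, assume $\varphi(y)\ge0$, and put $a=1+\varphi(y)$. The Lipschitz property of $1/(1+|\varphi|)$ has two consequences.

First, $\varphi\ge-1$ on $J$. So $J$ starts at $0$ and $\rho(z')\le C\rho(z)$ for $z\le z'$. Hence $\PP(Y<x)\ge cx$ for $0<x\le1$.

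Second, every $z\in(0,1)$ with $|z-y|\le1/a$ lies in $J$ and has $1+|\varphi(z)|\asymp a$. For these $z$, we have $\rho(z)\ge c\rho(y)$ and $\varphi'(z)\ge ca^2/k$.

If $y\le1/2$, restrict \eqref{eq:alpha} to $z<y$ and $y+\frac1{4a}<z'<y+\frac1{2a}$. If $y>1/2$, restrict it to $z<1/4$ and $y<z'<y+\frac{1-y}a$. In both cases $\varphi(z')-\varphi(z)\ge ca/k$, and the region has $\rho\otimes\rho$ mass at least $c\,b_j(y)\rho(y)/a$. Thus $\alpha(y)\ge c\,b_j(y)/k$.
\end{proof}

For a fixed number of coordinates, monotonicity can fail. The failure is controlled by the same weights $b_i$. The second half of the proof establishes a Poincar\'e inequality with boundary weights, of the type considered in \cite{BS}.

\begin{lemma}\label{lem:base}
Let $|B|=k\ge4$, with all lengths in $[1/2,1]$. There is a constant $C_k$, depending only on $k$ and $L$, such that for all smooth increasing $f$,
\[
\frac d{ds}E_{B,s}f\ge-C_k\sum_{i\in B}E_{B,s}[b_i(Y_i)\partial_if].
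\]
\end{lemma}

\begin{proof}
Let $W$ and $W^h$ be uniform on the slices at levels $s$ and $s+h$, with $h>0$. By Theorem~\ref{thm:efron} and Strassen's theorem, they can be coupled so that $W\le W^h$. Then $\|W^h-W\|_1=h$. Put $H=\sum_i\log u_i$ and $\bar f=f-E_{B,s}f$. Since $E[\bar f(W)e^{H(W)}]=0$,
\[
E[\bar f(W^h)e^{H(W^h)}]\ge E[\bar f(W)e^{H(W^h)}]\ge-(e^{2Lh}-1)E[|\bar f(W)|e^{H(W)}].
\]
Letting $h\to0$ gives $\frac d{ds}E_{B,s}f\ge-2L\,E_{B,s}|\bar f|$.

The conditional law has density between $e^{-kL}$ and $e^{kL}$ with respect to the law of $W$. It is therefore enough to prove that, for an independent copy $W'$,
\begin{equation}\label{eq:poincare}
E|f(W)-f(W')|\le2^{k+1}\sum_iE[b_i(W_i)\partial_if(W)].
\end{equation}
Join two points $x,y$ of the slice by the segment $z=(1-t)x+ty$. By symmetry, the left side is at most twice the average over $x,y$ of
\[
\int_0^{1/2}\sum_i\partial_if(z)\,|y_i-x_i|\,dt.
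\]
For fixed $y$ and $t$, change variables from $x$ to $z$. The Jacobian is at most $2^{k-1}$, and $|y_i-x_i|\le2|y_i-z_i|$.

Now fix $y$ and $z$. If $y_i>z_i$, the constraint $x_i\ge0$ forces $t(y_i-z_i)\le z_i$, and we also have $y_i-z_i\le\ell_i-z_i$. So the integral of $|y_i-z_i|$ over the admissible $t$ is at most $b_i(z_i)$. The case $y_i<z_i$ is symmetric, and \eqref{eq:poincare} follows.
\end{proof}

\begin{proposition}\label{prop:mono}
There is $M=M(L)\ge M_1$ such that, if $v_B\ge M\ell_B^2$, then $q_B$ is log-concave and the law of $Y_B$ given $S_B=s$ is stochastically increasing in $s$.
\end{proposition}

\begin{proof}
Log-concavity follows from \eqref{eq:scales} and Lemma~\ref{lem:clt}(b).

Consider first sets with all lengths in $[1/2,1]$. By \eqref{eq:scales}, condition \eqref{eq:window} holds when $|B|\ge k_0=\lceil4M_1\rceil$. Suppose that $a_k\ge0$ is such that
\begin{equation}\label{eq:defect}
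\frac d{ds}E_{B,s}f\ge-\frac{a_k}k\sum_{i\in B}E_{B,s}[b_i\partial_if]
\end{equation}
for every such set of size $k$, every $s$ and every smooth increasing $f$. Lemma~\ref{lem:base} supplies $a_{k_0}$.

Let $B^+$ have size $k+1$, with $k\ge k_0$, and put $I_i=E_{B^+,s}[b_i\partial_if]$. For each $j\in B^+$, Lemma~\ref{lem:step} and \eqref{eq:defect} give
\[
\frac d{ds}E_{B^+,s}f\ge\frac ck\,I_j-\frac{a_k}k\sum_{i\ne j}I_i .
\]
Averaging over $j$ shows that we can take
\begin{equation}\label{eq:harmonic}
a_{k+1}=\max(a_k-c/k,\,0).
\end{equation}
The harmonic series diverges, so $a_k=0$ for all $k\ge k_1(L)$.

For the general case, set $M=\max(4M_1,2k_1)$ and rescale so that $\ell_B=1$. Write $B(n)=\{i\in B:\ell_i\le2^{-n}\}$, with $v_\varnothing=0$. Let $n\ge0$ be the least integer with $v_{B(n+1)}<M4^{-n-1}$. The set $G=B(n)\setminus B(n+1)$ has $v_G\ge\frac34M4^{-n}$, so $|G|\ge k_1$. Its lengths are within a factor $2$ of each other, so the conclusion holds for $G$.

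Add the other indices to $G$ one at a time: first those of $B(n+1)$, and then the rest in order of increasing length. Recall that $v_{B(n')}\ge M4^{-n'}$ for $n'\le n$. Therefore, whenever an index $j$ is added to the current set $G'$, we have $v_{G'}\ge\frac M4\ell_{G'\cup\{j\}}^2$. By \eqref{eq:scales}, Lemma~\ref{lem:step} applies at every level, and \eqref{eq:step} carries monotonicity from $G'$ to $G'\cup\{j\}$.
\end{proof}

We fix this $M$, and call a set $B$ \emph{balanced} if $v_B\ge M\ell_B^2$.

\subsection{Negative association of the conditional distribution}\label{sec:NA}

The argument of \cite{JP} needs monotonicity for every set of coordinates, and Proposition~\ref{prop:mono} gives it only for balanced sets. For the other sets, we begin with a perturbation lemma.

\begin{lemma}\label{lem:stable}
Let $\xi_1,\dots,\xi_n$ be independent, with joint law $P$ and sum $S$, and suppose that the diameters of their supports add up to at most $N$. Let $U$ be an increasing event and let $\kappa>0$ be such that
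\begin{equation}\label{eq:slack}
\Cov_P(f,\one_U)\ge\kappa\,P(U)(1-P(U))\Cov_P(f,S)\qquad\text{for all bounded increasing }f.
\end{equation}
There is $\varepsilon=\varepsilon(N,\kappa)>0$ with the following property. If $\log w$ is $\varepsilon$-Lipschitz in each coordinate and $Q$ is the probability measure proportional to $wP$, then $\Cov_Q(f,\one_U)\ge0$ for all bounded increasing $f$.
\end{lemma}

\begin{proof}
Reflecting and replacing $U$ by its complement if necessary, assume $\gamma=Q(U)\le1/2$. Take $2\varepsilon N\le\log2$. Let $P'$ be the product measure proportional to $e^{-\varepsilon S}P$, and let $w'$ be the multiple of $we^{\varepsilon S}$ with infimum $1$. Then $Q$ is proportional to $w'P'$. The function $w'$ is increasing, at most $2$, and $4\varepsilon$-Lipschitz in each coordinate. Consequently,
\[
w'(\one_U-\gamma)-\one_U+4\varepsilon\gamma S=(w'-1)\one_U+\gamma(4\varepsilon S-w')
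\]
is increasing. Since $w'(\one_U-\gamma)$ has mean zero under $P'$, Harris's inequality gives
\[
E_{P'}[w']\Cov_Q(f,\one_U)\ge\Cov_{P'}(f,\one_U)-4\varepsilon\gamma\Cov_{P'}(f,S).
\]
Both $P'$ and $Q$ have density in $[1/2,2]$ with respect to $P$. In particular $P(U)(1-P(U))\ge\gamma/8$. By \eqref{eq:hybrid} and \eqref{eq:slack}, the right side is at least $(\kappa/32-16\varepsilon)\gamma\Cov_P(f,S)$. This is nonnegative for $\varepsilon\le\kappa/512$.
\end{proof}

An unbalanced set may contain arbitrarily many coordinates at arbitrarily many scales, and the range of its sum may be much larger than its standard deviation. The next proposition is uniform over all such sets.

\begin{proposition}\label{prop:unbalanced}
There is $\varepsilon_0=\varepsilon_0(L)>0$ with the following property. Suppose that $\ell_A=1$ and $v_A<M$. Let $w:\mathbb R\to[0,\infty)$ be $\varepsilon_0$-Lipschitz with $w(m_A)=1$, and let $Q$ be the law of $Y_A$ reweighted by $w(S_A)$. Then $\Cov_Q(f,\one_{\{S_A>t\}})\ge0$ for all $t$ and all smooth increasing $f$.
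\end{proposition}

\begin{proof}
Write $A(n)=\{i\in A:\ell_i\le2^{-n}\}$. Let $A_2=A(n)$ for the least $n\ge0$ with $v_{A(n)}\ge M4^{-n}$, and let $A_2=\varnothing$ if there is no such $n$. Put $A_1=A\setminus A_2$. Then $A_2$ is balanced or empty, and $A_1$ contains a coordinate of length $1$. Each layer $A(n')\setminus A(n'+1)$ contained in $A_1$ has at most $4M$ elements, so $N_{A_1}\le8M$.

\emph{Step 1: distant thresholds.} We claim that there is $T=T(L)$ such that $s\mapsto E_{A,s}f$ is increasing on $s\ge m_A+T$ and on $s\le m_A-T$.

By Lemma~\ref{lem:clt}(a) and $v_A<M$, there is $T_0$ such that, for every nonempty $B\subseteq A$, the inequality $|r-m_B|\ge T_0$ implies $\theta^2V_B(\theta)\ge M_1$ at $\theta=\theta_B(r)$. By \eqref{eq:scales}, the inequality in \eqref{eq:window} then holds at $r$, for any added coordinate.

Take $T=T_0+8M$. If $A_2=\varnothing$, the claim is vacuous. Otherwise, start from $A_2$, which is covered by Proposition~\ref{prop:mono}, and add the indices of $A_1$ one at a time. If monotonicity holds for $B$ where $|r-m_B|\ge T'$, with $T'\ge T_0$, then \eqref{eq:step} gives it for $B\cup\{j\}$ where $|s-m_{B\cup\{j\}}|\ge T'+\ell_j$. This proves the claim.

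The reweighting does not change the conditional laws given $S_A$. Hence, for $t>m_A+T$,
\[
E_Q[f\mid S_A>t]\ge E_Q[f\mid S_A>m_A+T]
\]
whenever the left side is defined. A symmetric inequality holds in the lower tail. It therefore suffices to treat $|t-m_A|\le T$. Fix such a $t$ and let $U=\{S_A>t\}$.

\emph{Step 2: reduction to a bounded range.} Let $Z=S_{A_2}-m_{A_2}$, with $Z=0$ if $A_2$ is empty. By Proposition~\ref{prop:mono}, the function $f^\circ(y,z)=E[f\mid Y_{A_1}=y,Z=z]$ is increasing. Put $R=T+8M+1$. The event $U$ occurs if $Z\ge R$ and fails if $Z\le-R$. Define
\[
\tilde f(y,z)=f^\circ\big(y,\max(-R,\min(z,R))\big).
\]
Then $(f^\circ-\tilde f)(\one_U-Q(U))\ge0$ pointwise, and so $\Cov_Q(f,\one_U)\ge\Cov_Q(\tilde f,\one_U)$.

Let $\tilde Z$ equal $Z$ on $\{|Z|<R\}$. On each of the events $\{Z\ge R\}$ and $\{Z\le-R\}$, let it equal the conditional mean of $Z$ on that event, under the original product law. A log-concave variable has decreasing mean residual life, and $\Var Z\le M$. Thus
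\[
E[Z-R\mid Z\ge R]\le E[Z+2\sqrt M\mid Z\ge-2\sqrt M]\le C,
\]
and likewise in the lower tail. So $|\tilde Z|\le C$.

The vector $\xi=(Y_{A_1},\tilde Z)$ has independent components and total range at most $C$. The variable $\tilde f$ is an increasing function of $\xi$. The event $U$ is unchanged if $Z$ is replaced by $\tilde Z$ in $S_A$. Under $Q$, the law of $\xi$ is reweighted by $\tilde w(\xi)=E[w(S_A)\mid\xi]$.

Clearly $\tilde w$ is $\varepsilon_0$-Lipschitz in each $Y_i$. It is also $\varepsilon_0$-Lipschitz in $\tilde Z$, because the conditional laws of $Z$ given two values of $\tilde Z$ have ordered supports and have these values as their means. Moreover, $|\tilde w-1|\le C\varepsilon_0$. By Lemma~\ref{lem:stable}, it remains to prove \eqref{eq:slack} for $\xi$ and $U$, with $\kappa=\kappa(L)$. From now on, we work under the product law.

\emph{Step 3: a lower bound on densities.} For smooth increasing $\psi$,
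\[
\Cov(Y_i,\psi(Y_i))\le\ell_i(\psi(\ell_i)-\psi(0))\le e^L\ell_i^2E\psi'(Y_i).
\]
Let $B\subseteq A$ be nonempty. Applying this bound conditionally to each coordinate gives $\Cov(S_B,\psi(S_B))\le e^Lv_BE\psi'(S_B)$. Let $\psi$ tend to a step at a continuity point $x$ of $q_B$. With $S_B'$ an independent copy, we obtain
\begin{align*}
e^Lv_Bq_B(x)&\ge E\big[(S_B-S_B')_+\one_{\{S_B'\le x<S_B\}}\big]\\
&\ge E(S_B-S_B')_+\;\PP(S_B>x)\,\PP(S_B\le x).
\end{align*}
The second inequality is Harris's inequality for $(S_B,-S_B')$. The second moment of $S_B-S_B'$ is $\asymp v_B$ and its fourth moment is at most $Cv_B^2$, so $E(S_B-S_B')_+\ge c\sqrt{v_B}$. Since $v_B<M$,
\begin{equation}\label{eq:cheeger}
q_B(x)\ge c\,\PP(S_B>x)\,\PP(S_B\le x).
\end{equation}

\emph{Step 4: proof of \eqref{eq:slack}.} By reflection, assume $\gamma=\PP(U)\le1/2$. Let $\eta=e^{-L}/8$. Partition the coordinates of $\xi$ into at most $C$ groups as follows. The variable $\tilde Z$ and each $Y_i$ with $\ell_i>\eta$ form groups of one. The remaining coordinates are packed into groups of total length at most $2\eta$.

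Let $g$ be a bounded increasing function of $\xi$. For a group $G$, let $X_G$ be the sum of its coordinates, let $g_G=E[g\mid\xi_G]$, and write $\PP(U\mid\xi_G)=\Gamma(X_G)$. Harris's inequality, applied conditionally on $\xi_G$, gives $\Cov(g,\one_U)\ge\Cov(g_G,\Gamma(X_G))$. It is enough to show that
\begin{equation}\label{eq:group}
\Cov(g_G,\Gamma(X_G))\ge c\gamma\Cov(g_G,X_G),
\end{equation}
because summing over the groups then gives \eqref{eq:slack}.

Up to a translation, $\Gamma(x)=\PP(S_B>t-x)$. Here $B=A\setminus G$ if $G\subseteq A_1$, and $B=A_1$ for the group of $\tilde Z$. If $B$ is empty, $\Gamma$ is a step function. Otherwise, \eqref{eq:cheeger} gives $\Gamma'\ge c\,\Gamma(1-\Gamma)$. In either case,
\[
\Gamma(x')(1-\Gamma(x))\le e^{-c(x-x')}\,\Gamma(x)(1-\Gamma(x'))\qquad\text{for }x>x'.
\]
On the bounded range of $X_G$, it follows that $\Gamma(x)-\Gamma(x')\ge c(x-x')\Gamma(x)(1-\Gamma(x'))$.

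Suppose that $G$ consists of one variable $X$, and let $X'$ be an independent copy. Then
\begin{align*}
\Cov(g_G,\Gamma)&\ge c\,E\big[(g_G(X)-g_G(X'))_+(X-X')_+\cdot\Gamma(X)(1-\Gamma(X'))\big]\\
&\ge c\,\gamma(1-\gamma)\Cov(g_G,X),
\end{align*}
by Harris's inequality for $(X,-X')$.

Suppose that $G$ is a packed group. Then $B$ contains a coordinate of length $1$, so $\Gamma'\le e^L$. Hence $\Gamma\le\gamma+2\eta e^L\le3/4$ on the range of $X_G$, and $\Gamma(x)e^{-c_1x}$ is increasing there for some $c_1=c_1(L)>0$. Harris's inequality for the product measure tilted by $e^{c_1X_G}$ gives
\[
\Cov(g_G,\Gamma)\ge\gamma\,\frac{\Cov(g_G,e^{c_1X_G})}{E[e^{c_1X_G}]}\ge c\gamma\Cov(g_G,X_G).
\]
The last step uses that $e^{c_1x}-c_1x$ is increasing for $x\ge0$. This proves \eqref{eq:group}.
\end{proof}

\begin{theorem}\label{thm:cond}
For every $L$ there is $K_0(L)$ with the following property. Let $Y_1,\dots,Y_d$ be independent with $L$-regular densities whose lengths satisfy $\sum_i\ell_i^2\ge K_0(L)\max_i\ell_i^2$. Then their conditional distribution given $\sum_iY_i=\sum_iE[Y_i]$ is NA.
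\end{theorem}

\begin{proof}
Let $X$ have this distribution, and let $f(X_A)$ and $g(X_B)$ be smooth increasing functions. We may assume that $A$ and $B$ are nonempty and partition the indices, and that $v_B\ge v_A$. If $K_0\ge2M$, then $B$ is balanced.

Write $S=\sum_{i\in A}X_i$. By Proposition~\ref{prop:mono}, $E[g(X_B)\mid X_A]$ is a decreasing function of $S$. It is therefore enough to prove that $\Cov(f(X_A),\one_{\{S>t\}})\ge0$ for all $t$.

If $A$ is balanced, this holds because $E[f(X_A)\mid S]$ is increasing. Otherwise, rescale so that $\ell_A=1$. The law of $X_A$ is that of $Y_A$ reweighted by $w(S_A)$, where
\[
w(x)=q_B(m_A+m_B-x)/q_B(m_B).
\]
We have $v_B\ge K_0/2$. By Lemma~\ref{lem:clt}(c), $w$ is Lipschitz with constant $C/\sqrt{K_0}$. Proposition~\ref{prop:unbalanced} applies when $K_0$ is large.
\end{proof}

\subsection{The maximum entropy joint mix}

Conditioning changes the marginals. We now choose the densities $u_i$ so that the conditional marginals are the prescribed ones. For Bernoulli variables, this step is due to Chen, Dempster and Liu \cite{CDL}. Here we also have to control the regularity of the solution.

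\begin{theorem}\label{thm:main}
For every $L\ge1$ there is $K(L)$ with the following property. Let $F_1,\dots,F_d$ have $L$-regular densities, and suppose that
\begin{equation}\label{eq:main}
\sum_{i=1}^d\Var(F_i)\ge K(L)\max_i\Var(F_i).
\end{equation}
Then joint mixes with these marginals exist, exactly one of their distributions has maximum entropy, and this distribution is negatively associated.
\end{theorem}

\begin{proof}
Let $p_i$ be the density of $F_i$ on $[0,\ell_i]$, and rescale so that $\max_i\ell_i=1$. Since $\Var(F_i)\asymp\ell_i^2$, condition \eqref{eq:main} makes $v=\sum_i\ell_i^2$ as large as we wish.

Let $\mathcal H$ be the set of tuples $h=(h_1,\dots,h_d)$ in which $h_i$ is a $1$-Lipschitz function on $[0,\ell_i]$ with $h_i(0)=0$. This set is convex and compact in the uniform norm. For $h\in\mathcal H$, define densities
\[
u_i(y)\propto p_i(y)e^{h_i(y)+\theta y},
\]
where $\theta=\theta(h)$ is chosen so that their means add up to $m$. The function $h_i(y)+y$ is increasing and $h_i(y)-y$ is decreasing, so $\theta\in[-1,1]$. Thus every $u_i$ is $(L+2)$-regular.

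Let $Q_h$ be the product of these densities conditioned on the sum being $m$. Its $i$th marginal density is $u_ir_i$, where $r_i(y)$ is proportional to $q_B(m-y)$ and $B$ is the complement of $\{i\}$. For $y\in[0,\ell_i]$, we have $|m-y-m_B|\le1$. By Lemma~\ref{lem:clt}(c), $\log r_i$ is Lipschitz with constant $C/\sqrt v\le1$. Therefore
\[
h\longmapsto\big(\log r_i(0)-\log r_i\big)_{i\le d}
\]
is a continuous map from $\mathcal H$ to itself. By Schauder's theorem, it has a fixed point.

At a fixed point, the marginal densities of $Q=Q_h$ are proportional to $p_i(y)e^{\theta y}$. Their means add up to $m$, since the sum equals $m$ under $Q$. Tilted means are strictly increasing in $\theta$, so $\theta=0$. Hence $Q$ is a joint mix with marginals $F_1,\dots,F_d$. It is NA by Theorem~\ref{thm:cond}.

Finally, the logarithm of the density of $Q$ is $\sum_i\log u_i(x_i)$ plus a constant. This function has the same expectation under every joint mix $Q'$ with the same marginals. The entropy of $Q'$ is therefore the entropy of $Q$ minus the relative entropy of $Q'$ with respect to $Q$. So $Q$ is the unique maximizer.
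\end{proof}

\begin{remark}\label{rem:convex}
For uniform marginals, the proof gives $u_i(y)\propto1/q_B(m-y)$. By Lemma~\ref{lem:clt}(b), this density is strictly log-convex.
\end{remark}

\begin{remark}
If the marginals in Theorem~\ref{thm:main} are equal, uniqueness makes the maximizer exchangeable. Thus every $L$-regular density supports an exchangeable NA joint mix in every dimension $d\ge K(L)$. After Proposition~2 of \cite{KLW}, it is asked whether a distribution that supports an NA joint mix also supports an exchangeable one. The answer is positive for these marginals and dimensions.
\end{remark}

The following example shows that $K(L)$ cannot be replaced by an absolute constant, even when a joint mix is known to exist.

\begin{example}\label{ex:sharp}
Let $d\ge3$, and let $F$ have density proportional to $e^{-ay}$ on $[0,1]$, with $a>0$ chosen so that the mean is $1/d$. The mean is less than $1/a$, so $a<d$ and the density is $d$-regular. A distribution with a monotone density on $[0,1]$ and mean in $[1/d,1-1/d]$ supports a $d$-dimensional joint mix \cite{WW}.

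Let $X$ be any such joint mix for $F$. Its sum is $1$, so
\[
\PP(X_2<\eta,\,X_3<\eta)\ge\PP(X_1>1-\eta).
\]
As $\eta\to0$, the right side is of order $\eta$, while $\PP(X_2<\eta)\PP(X_3<\eta)$ is of order $\eta^2$. So $X$ is not NA. In particular, $K(L)>L$ for every integer $L\ge3$.
\end{example}

\subsection{Count marginals}

We now return to the discrete setting of \cite{CMMS}, with larger supports. A probability mass function (pmf) is called $L$-regular if its support is $\{0,\dots,\ell\}$ for some $\ell\ge1$ and each of these points has probability at least $1/L$. In particular, $\ell<L$. We use the earlier notation for independent variables with such pmfs $u_i$, so that $q_B$ is now a pmf. The next lemma is a quantitative form, for unequal summands, of the eventual log-concavity in \cite{OR}.

\begin{lemma}\label{lem:dclt}
There is $k_0(L)$ such that the following hold for $k=|B|\ge k_0$.
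\begin{enumerate}
\item[(a)] $q_B(r+1)/q_B(r)\asymp(N_B-r)/(r+1)$ for $0\le r<N_B$.
\item[(b)] $2\lambda_B(r)-\lambda_B(r-1)-\lambda_B(r+1)\asymp1/\min(r,N_B-r)$ for $0<r<N_B$.
\item[(c)] For fixed $R$, $q_B(r+1)/q_B(r)\to1$ as $k\to\infty$, uniformly over $|r-m_B|\le R$ and over the pmfs.
\end{enumerate}
\end{lemma}

\begin{proof}
A configuration with sum $r$ has $\asymp N_B-r$ coordinates that can be raised. One with sum $r+1$ has $\asymp r+1$ coordinates that can be lowered. Such a move changes the probability by a factor in $[1/L,L]$. Double counting gives (a).

For (b), tilt the pmfs so that the sum has mean $r$. By reflection, assume that the tilt $\theta$ is nonpositive. Each tilted variable has mean, variance and third absolute central moment $\asymp e^\theta$. So the tilted variance of the sum is $V\asymp\min(r,N_B-r)$. The masses at $0$ and $1$ show that the characteristic function of the sum is at most $e^{-cVt^2}$ in modulus on $[-\pi,\pi]$.

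Let $\omega(n)$ be the tilted probability of $r+n$. Fourier inversion and dominated convergence give, uniformly as $V\to\infty$,
\[
\omega(0)\sim(2\pi V)^{-1/2},\qquad\omega(1)-\omega(-1)=o(1/V),\qquad\omega(1)+\omega(-1)-2\omega(0)\sim-\omega(0)/V.
\]
Hence $\omega(1)\omega(-1)/\omega(0)^2=1-(1+o(1))/V$. This proves (b) when $\min(r,N_B-r)$ exceeds a constant. For bounded $r$, configurations with entries in $\{0,1\}$ dominate, and
\[
\frac{q_B(r)}{q_B(0)}=\frac{1+O(1/k)}{r!}\Big(\sum_{i\in B}\frac{u_i(1)}{u_i(0)}\Big)^r .
\]
The expression in (b) is then $\log\frac{r+1}r+O(1/k)$. Bounded $N_B-r$ is symmetric. The same Fourier argument without tilting gives (c).
\end{proof}

\begin{lemma}\label{lem:dmono}
There is $k_1(L)$ such that, if $|B|\ge k_1$, the law of $Y_B$ given $S_B=s$ is stochastically increasing in $s$.
\end{lemma}

\begin{proof}
For increasing $f$, put $\Delta_if(y)=f(y+e_i)-f(y)$ if $y_i<\ell_i$, and $\Delta_if(y)=0$ otherwise. We use the recursion \eqref{eq:defect}--\eqref{eq:harmonic}, with $E_{B,s+1}f-E_{B,s}f$ in place of the derivative and $\Delta_if$ in place of $b_i\partial_if$.

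For fixed $|B|$, the graph on levels $s$ and $s+1$ with edges $\{y,y+e_i\}$ is connected. The oscillation of $f$ on these levels is therefore at most the sum of its increments over all edges. Each point of level $s$ has conditional probability bounded below in terms of $|B|$ and $L$. This gives the starting inequality \eqref{eq:defect}.

Now let $k=|B|$ be large, $B^+=B\cup\{j\}$ and $0\le s<N_{B^+}$. Let $\rho_s$ be the conditional pmf of $Y_j$ given $S_{B^+}=s$, and put $D(y)=\sum_{z>y}(\rho_{s+1}(z)-\rho_s(z))$. We claim that
\begin{equation}\label{eq:dstep}
(c/k)\rho_s(y)\le D(y)\le\rho_s(y)\qquad\text{for }0\le y<\ell_j.
\end{equation}
Given the claim, raising $Y_j$ by one with probability $\alpha(y)=D(y)/\rho_s(y)$ transforms $\rho_s$ into $\rho_{s+1}$. If $Y_j$ is not raised, then $S_B$ is. This gives the difference form of \eqref{eq:step}, and \eqref{eq:harmonic} completes the proof.

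For the upper bound in \eqref{eq:dstep}, let $\tau=q_{B^+}(s+1)/q_{B^+}(s)$. Then
\begin{equation}\label{eq:ratio}
\rho_{s+1}(z+1)=\rho_s(z)\,\frac{u_j(z+1)}{\tau\,u_j(z)}.
\end{equation}
If $\tau\ge L$, sum $\rho_{s+1}(z+1)\le\rho_s(z)$ over $z\ge y$. If $\tau\le1/L$, sum the reverse inequality over $z<y$. Otherwise, Lemma~\ref{lem:dclt}(a) gives $\min(s,N_{B^+}-s)\ge ck$ and $\rho_s\ge c$. Part (b) then gives $\rho_{s+1}/\rho_s=1+O(1/k)$, so $D\le C/k\le\rho_s$.

For the lower bound, write
\[
D(y)=\sum_{z\le y<z'}\big(\rho_s(z)\rho_{s+1}(z')-\rho_{s+1}(z)\rho_s(z')\big).
\]
By Lemma~\ref{lem:dclt}(b), each second product is at most $e^{-c/(s+1)}$ times the first. Hence
\[
D(y)\ge\frac c{s+1}\,\rho_s(z)\rho_{s+1}(z')\qquad\text{for any }z\le y<z'.
\]
If $s\le N_{B^+}/2$, take $z=0$ and $z'=y+1$. Part (a) and \eqref{eq:ratio} give $\rho_s(0)\ge c$ and $\rho_{s+1}(y+1)\ge c\rho_s(y)(s+1)/k$. If $s>N_{B^+}/2$, take $z=y$ and $z'=\ell_j$. Part (a) gives $\rho_{s+1}(\ell_j)\ge c$, and $s+1\le Ck$. This proves \eqref{eq:dstep}.
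\end{proof}

\begin{theorem}\label{thm:count}
For every $L$ there is $d_0(L)$ with the following property. Let $d\ge d_0(L)$, and let $F_1,\dots,F_d$ have $L$-regular pmfs. Then $\Sigma_{cx}$-smallest couplings exist, and exactly one of them has maximum entropy. This coupling is $\Sigma$-countermonotonic and negatively associated.
\end{theorem}

\begin{proof}
Let $s=\lfloor m\rfloor$ and $\beta=m-s$. Define $\mathcal H$, $\theta$ and $u_i$ as in the proof of Theorem~\ref{thm:main}, on the integer supports and without rescaling. The pmfs $u_i$ are $Le^{2L}$-regular. Let $Q_h$ be the mixture, with weights $1-\beta$ and $\beta$, of their product conditioned on the sums $s$ and $s+1$.

For a partition $A,B$ of the indices, the $A$-marginal of $Q_h$ is the product law reweighted by $w_A(S_A)$, where
\[
w_A(x)=(1-\beta)\frac{q_B(s-x)}{q_{A\cup B}(s)}+\beta\,\frac{q_B(s+1-x)}{q_{A\cup B}(s+1)}.
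\]
If $|A|$ is bounded, Lemma~\ref{lem:dclt}(c) shows that the Lipschitz constant of $\log w_A$ on $\{0,\dots,N_A\}$ tends to zero uniformly as $d\to\infty$.

The fixed point argument therefore applies with $r_i=w_{\{i\}}$. The sum has mean $m$ under $Q_h$, so again $\theta=0$. We obtain a coupling $Q$ of the $F_i$ whose sum lies in $\{s,s+1\}$. By Section~\ref{sec:END}, it is $\Sigma_{cx}$-smallest and $\Sigma$-countermonotonic. The logarithm of its pmf is $\sum_i\log u_i(x_i)$ plus a function of $\sum_ix_i$. This has the same expectation under all $\Sigma_{cx}$-smallest couplings, so $Q$ is the unique entropy maximizer.

To prove NA, let $X$ have law $Q$, assume $|B|\ge d/2\ge k_1$, and put $S=\sum_{i\in A}X_i$. Given $X_A$ with $S=x$, the law of $X_B$ is a mixture of the conditional laws at levels $s-x$ and $s+1-x$. By Lemma~\ref{lem:dmono}, it is stochastically decreasing in $x$. So it suffices to prove $\Cov(f(X_A),\one_{\{S>t\}})\ge0$ for increasing $f$ and $0\le t<N_A$. If $|A|\ge k_1$, this follows from Lemma~\ref{lem:dmono}.

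If $|A|<k_1$, we apply Lemma~\ref{lem:stable}, and only \eqref{eq:slack} remains to be checked. Under the product law, put $f_i(y)=E[f\mid Y_i=y]$ and $\Gamma_i(y)=\PP(S_A>t\mid Y_i=y)$. The supports have no gaps, so
\[
\Gamma_i(\ell_i)-\Gamma_i(0)=\PP(t-\ell_i<S_A-Y_i\le t)\ge c.
\]
By Harris's inequality,
\[
\Cov(f,\one_{\{S_A>t\}})\ge\Cov(f_i,\Gamma_i)\ge c\,(f_i(\ell_i)-f_i(0))\ge c\Cov(f,Y_i).
\]
Summing over $i\in A$ gives \eqref{eq:slack}.
\end{proof}

\section{Dependence ordering from the maximum entropy coupling to independence}\label{sec:order}

For bounded vectors, write $X\preceq_{sm}X'$ if $E\phi(X)\le E\phi(X')$ for all continuous supermodular $\phi$. In \cite{CMMS}, the maximum entropy Bernoulli distribution is joined to independence by mixing the two distributions. This gives a chain for $\preceq_{sm}$, but its members need not be NA. Resampling the coordinates separately preserves the property. The comparison step below is the familiar one behind the result of \cite{CV}.

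\begin{proposition}
Let $X$ be a bounded NA vector, for instance the maximum entropy coupling of Theorem~\ref{thm:main} or Theorem~\ref{thm:count}. For $a\in[0,1]$, obtain $X^{(a)}$ by replacing each coordinate, independently and with probability $a$, by an independent draw from its marginal. Then every $X^{(a)}$ is NA, and $X^{(a)}\preceq_{sm}X^{(a')}$ for $a\le a'$.
\end{proposition}

\begin{proof}
Let $f,g$ be increasing functions of disjoint sets $A,B$ of coordinates of $X^{(a)}$. Given $X$, they are independent, and their conditional means are increasing functions of $X_A$ and $X_B$. So $X^{(a)}$ is NA. The same argument shows that resampling a fixed coordinate preserves NA.

Let $W$ be a bounded NA vector and let $\phi$ be smooth and supermodular. Resampling $W_i$ changes $E\phi(W)$ by
\[
-\int\Cov\big(\one_{\{W_i>y\}},\,\partial_i\phi(y,W_{-i})\big)\,dy\ \ge0,
\]
where the sign follows because $\partial_i\phi$ is increasing in the other coordinates. The law of $X^{(a')}$ is a mixture of laws obtained from $X^{(a)}$ by successive resamplings of single coordinates. This proves the ordering for smooth $\phi$, and the general case follows by mollification.
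\end{proof}

\end{document}
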